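# An Elementary Proof That General-Sum Opponents Are Hard to Exploit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a leader who learns a turn-based Markov game while a follower best-responds to each of its policies. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the main theorem of Ramponi and Restelli gives the regret lower bounds $\Omega(H\sqrt{SAK})$ and $\Omega(A^{HS})$ for algorithms with sublinear regret. We give a short proof for all algorithms, with explicit constants. It consists of one inequality for a product and one counting step, and it uses neither information theory nor an earlier lower bound.

We add two complements. A time-homogeneous game forces regret of order $A^{(H-1)(S-2)}$ however the follower breaks ties. The accompanying upper bound also has a short proof, which removes its dependence on visitation probabilities.

## 1 INTRODUCTION

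An agent in a Markov Decision Process (MDP) decides for itself where to explore. In a Markov game, a second agent with its own objective may keep it away from the states it needs to see. Ramponi and Restelli [2022] quantified this difficulty by measuring regret against the Stackelberg value.

Their lower bound has two parts. The term $H\sqrt{SAK}$ is imported from the MDP literature, where it is proved with the chain rule for relative entropy, data processing and Pinsker's inequality. Their argument for the exponential term uses another divergence calculation, a binomial tail estimate and the assumption that the algorithm has sublinear regret. This leads to our question:

*Can the whole lower bound be proved by elementary means?*

It can. Our contributions are the following.

1. We prove both parts from scratch (Theorem 5.1). The information-theoretic machinery is replaced by the inequality $\prod_j(1+u_j)\ge 1+\sum_j u_j-\sum_j u_j^2$ for $|u_j|\le 1/2$. For large $K$, this alone gives both parts. A known counting step extends the exponential part to all $K\ge A^{HS}$.
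2. We show that the exponent $(1-o(1))HS$ needs neither ties nor exponentially small gaps for the follower (Theorem 5.2).
3. We shorten and sharpen the analysis of their algorithm TMG-OPVI, with its values truncated at $H$ (Theorem 6.1).

**Paper outline** Section 2 reviews earlier work, and Sections 3 and 4 fix the model. The proof of the main theorem consists of Proposition 5.1 and Section 5.1. Sections 5.2 and 6 contain the complements, which that proof does not use.

**Remark 1.1.** *The original theorem does not specify a range of $K$. One is needed because regret never exceeds $HK$, and the original argument takes $K$ large in terms of the algorithm. We give explicit ranges. Our comments on the original proofs refer to the version submitted to UAI 2022.*

## 2 RELATED WORKS

**General-sum opponents** The idea of letting the follower choose between a safe reward and entering the game is due to Ramponi and Restelli [2022]. Their game tests one action per state, and their written proof ends with $\Omega(A^S)$, although the statement has $\Omega(A^{HS})$. Nguyen-Tang and Arora [2024, Theorem 3] obtain $\Omega(\min\{K,|\Pi_1|\})$ for a policy class $\Pi_1$ against an arbitrary response map. Our counting step and its use in Theorem 5.1(b) are their needle-in-a-haystack argument, and we claim no novelty for it. Bollini et al. [2026] use disjoint response regions in the same way for Bayesian Stackelberg games.

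**Lower bounds for MDPs** Domingues et al. [2021] give complete information-theoretic proofs for episodic MDPs, following Jaksch et al. [2010]. Their method together with the needle argument is the shortest earlier route to Theorem 5.1 that we know. Our hard MDP is the familiar family of parallel bandits [Strehl et al., 2009, Dann and Brunskill, 2015]. Comparing with an experiment in which the good arm is erased comes from Auer et al. [2002]. Direct estimates of a likelihood ratio appear in Mannor and Tsitsiklis [2004], on a suitable high-probability event. Here a linear lower bound on the ratio can simply be integrated.

**Optimistic algorithms** Recording the follower's actions separately for each choice of the leader appears in Ramponi et al. [2021]. In Section 6 we stop a trajectory at its first unknown step, as in the analysis of R-MAX [Brafman and Tennenholtz, 2002]. We then sum the bonuses in the standard way [Jaksch et al., 2010].

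## 3 PRELIMINARIES

A turn-based Markov game has a set $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$ of $S$ states, an initial distribution $\mu$ and a horizon $H$. The leader (agent 1) moves in $\mathcal S_1$ and has $A$ actions. The follower (agent 2) moves in $\mathcal S_2$ and has at most $A$ actions. Action $a$ in state $s$ gives agent $i$ a reward in $[0,1]$ with mean $\mathcal R_i(s,a)$, and the next state has law $\mathcal P(\cdot|s,a)$. Rewards and transitions do not depend on the step.

A policy $\pi$ specifies an action distribution $\pi_h(\cdot|s)$ for every $h\in[H]$ and $s\in\mathcal S$. With this convention, which is that of Ramponi and Restelli, the leader has $A^{HS}$ deterministic policies. We write $V_i^{\pi,\nu}$ for the expected total reward of agent $i$ when the leader plays $\pi$ and the follower plays $\nu$.

## 4 PROBLEM STATEMENT

In episode $k$, a possibly randomized algorithm selects a policy $\pi^{(k)}$ from a class $\Pi_1$.

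**Assumption 4.1.** *The follower answers $\pi$ with a deterministic policy $\mathrm{br}(\pi)\in\arg\max_\nu V_2^{\pi,\nu}$. The map $\mathrm{br}$ is the same in all episodes.*

An *instance* is a game together with such a map. The algorithm knows the states, their owners, the actions and $H$, and it may know $K$. It is not given the transitions, the rewards or $\mathrm{br}$. At each step it observes the state, the action, both rewards and the next state. Its regret is

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V^{\mathrm{SE}}-V_1^{\pi^{(k)},\mathrm{br}(\pi^{(k)})}\Big),
\qquad V^{\mathrm{SE}}=\sup_{\pi\in\Pi_1}V_1^{\pi,\mathrm{br}(\pi)}.
$$

Every summand is nonnegative.

## 5 HARDNESS OF LEARNING AGAINST A BEST-RESPONDING FOLLOWER

In this section $S\ge3$ and $A\ge2$. The class $\Pi_1$ contains all deterministic policies and may also contain stochastic ones. Rewards in our instances are observed without noise.

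In a *gate game*, the follower owns only the initial state, which is never revisited. There it either *enters* or *exits*. Exiting pays the follower an amount $\tau$ and leads to a sink with no rewards. The leader receives $1$ when the follower enters and has no other reward. A policy *opens* an instance if the follower answers it by entering.

**Proposition 5.1.** *Consider $B\ge2$ gate instances with the same states, actions, horizon, sink and $\tau$. Suppose that each is opened by some policy in $\Pi_1$, and that no policy opens two of them. Then every algorithm has expected regret at least $\frac16\min\{K,B\}$ in one of them.*

*Proof.* Let $m=\min\{K,\lfloor B/2\rfloor\}$. Fix the random seed of the algorithm, including its action draws, and run it for $m$ episodes against a follower who always exits. The policies it selects open at most $m\le B/2$ instances. In every other instance, the true run coincides with this one by induction on the episode, and so has regret at least $m$. Averaging over the seed and a uniform instance gives regret at least $m/2\ge\frac16\min\{K,B\}$. ∎

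**Intuition on the lower bound** This proof examines a run in which the secret has been erased, so that the algorithm can only guess. The square-root bound uses the same comparison. There a correct guess only tilts a coin slightly, and the tilts largely cancel.

**Theorem 5.1** (Lower bound of Ramponi and Restelli, for all algorithms)**.** *Fix any algorithm.*

*(a) For $H\ge2$ and $K\ge SA$, there is an instance with $S$ states, $A$ actions and horizon $H$ in which*

$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac1{150}H\sqrt{SAK}.$$

*(b) For $K\ge1$, there is an instance with $S$ states, $A$ actions and horizon $H=S-1$ in which*

$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac16\min\{K,A^{HS}\}.$$

### 5.1 PROOF OF THEOREM 5.1

**Part (a)** Put $n=S-2$, $m=K/(nA)$ and $\eta=1/(4\sqrt m)\le 1/4$. The leader owns all states, and $\mathcal R_2=0$. An episode starts at a uniform state $x\in[n]$ and moves to one of two absorbing states, *win* or *lose*. The leader earns $1$ per step at *win* and nothing elsewhere. Given a secret $\theta\in[A]^n$, action $a$ at $x$ wins with probability $\frac12(1+\eta\mathbf 1\{a=\theta_x\})$.

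Draw $\theta$ uniformly. Let $e_{k,x}=1-\pi^{(k)}_1(\theta_x|x)\in[0,1]$ be the probability that the $k$-th policy errs at $x$. Then

$$
\mathrm{Regret}(K)=\frac{\eta(H-1)}{2n}\sum_{k=1}^K\sum_{x=1}^n e_{k,x}. \tag{1}
$$

Fix $x$. Let $\xi_j=+1$ or $-1$ if episode $j$ begins with the pair $(x,\theta_x)$ and is won or lost, respectively. Let $\xi_j=0$ otherwise. Put $W=\sum_{j\le K}\xi_j$ and $N=\sum_{j\le K}\xi_j^2$.

Let $\mathbb E_0$ refer to the same experiment, except that every action at $x$ wins with probability $\frac12$. In that experiment $\theta_x$ is independent of the history, and each $\xi_j$ has mean zero given $\theta$ and the earlier episodes. Hence

$$
\mathbb E_0[e_{k,x}]=1-\tfrac1A\ge\tfrac12,\qquad \mathbb E_0[W^2]=\mathbb E_0[N]=\tfrac{K}{nA}=m .
$$

The two experiments differ only in the coins tossed at $(x,\theta_x)$. The density of the true law of the secret and history, relative to the modified law, is therefore

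$$
\Lambda=\prod_{j\le K}(1+\eta\xi_j)\ \ge\ \exp(\eta W-\eta^2N)\ \ge\ 1-\eta|W|-\eta^2N .
$$

Here we used $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. Since $0\le e_{k,x}\le1$ and $\mathbb E_0|W|\le\sqrt m$,

$$
\mathbb E[e_{k,x}]=\mathbb E_0[\Lambda e_{k,x}]\ge\tfrac12-\eta\sqrt m-\eta^2m=\tfrac3{16}.
$$

By (1), some $\theta$ gives expected regret at least $\frac3{128}(H-1)\sqrt{nAK}$. The claim follows from $H-1\ge H/2$ and $n\ge S/3$.

**Part (b)** Take any gate game of the required size with $\mathcal R_2=0$, so that every response is a best response. For each of the $A^{HS}$ deterministic policies $\theta$, let $\mathrm{br}_\theta$ enter against $\theta$ and exit against every other policy. Proposition 5.1 applies. ∎

### 5.2 A FOLLOWER WITH STRICT PREFERENCES

Part (b) stores the secret in the follower's tie-breaking, as Assumption 4.1 permits. We now store it in the game itself. The difficulty is that time-independent transitions must test a different action at every step.

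**Theorem 5.2.** *Let $H=S-1$. There is a family of games with $S$ states, $A$ actions and horizon $H$ with the following property. Whichever best-response maps are attached to them, for every algorithm and every $K$, one of them has*

$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac16\min\{K,A^{(H-1)(S-2)}\}.$$

*Proof.* Put

$$
n=S-2=H-1,\qquad \epsilon=\frac1{4n^5},\qquad \gamma=\frac{\epsilon(1-\epsilon)^{n-1}}{n^2},\qquad \tau=1-\frac\gamma4 .
$$

We build a gate game for each table of actions $\theta=(\theta_t(x))_{0\le t,x<n}$. Besides the initial state, it has a ring of states $0,\dots,n-1$ and the sink, labelled $n$. Entering pays the follower nothing and leads to a uniform ring state. Action $a$ at a ring state $x$ has the following effect.

- With probability $1-\epsilon$, the state *ticks* to $x-1 \bmod n$.
- With probability $\epsilon$, it *jumps* to $Y=U+\mathbf 1\{a\ne\theta_U(x)\}$, where $U$ is uniform on $\{0,\dots,n-1\}$.

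Set $\mathcal R_2(x,a)=\mathcal P(0|x,a)$ on the ring. The follower's value of entering is then $\mathbb E[Z]$, where $Z$ counts the arrivals at $0$ among the $n$ moves made at steps $2,\dots,H$. For a leader policy $\pi$, define

$$
D_t=\sum_{x=0}^{n-1}\big(1-\pi_{H-t}(\theta_t(x)|x)\big),\qquad D=\sum_{t=0}^{n-1}D_t .
$$

Toss the $n$ tick-or-jump coins in advance, ignoring them once the sink is reached. There are three cases.

*No jump.* The state goes around the ring once, so $Z=1$.

*One jump, followed by $t$ further moves.* For each $t$, this has probability $n^2\gamma$. The state is uniform until the jump, so the earlier ticks contribute $(n-1-t)/n$ arrivals in expectation. The jump and the later moves contribute $\mathbf 1\{Y\le t\}$. A wrong action affects this indicator only when $U=t$, so

$$
\Pr(Y\le t\mid x,a)=\frac{t+1-\mathbf 1\{a\neq\theta_t(x)\}}{n}.
$$

Averaging over $x$ and $a$, the conditional mean of $Z$ is $1-D_t/n^2$.

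*Several jumps.* This has probability at most $n^2\epsilon^2/2$, and $|Z-1|\le n$.

Combining the cases and using $(1-\epsilon)^{n-1}\ge\frac34$ gives

$$
\big|\mathbb E[Z]-(1-\gamma D)\big|\le\frac{n^3\epsilon^2}{2}=\frac{\epsilon}{8n^2}\le\frac\gamma6 . \tag{2}
$$

Thus the follower strictly prefers entering when $D=0$, which a deterministic policy achieves. It strictly prefers exiting when $D\ge\frac12$. A policy that opens the game must therefore give probability greater than $\frac12$ to every prescribed action, and this determines $\theta$. Apply Proposition 5.1 with $B=A^{n^2}$. ∎

### 5.3 DISCUSSION ON THEOREMS 5.1 AND 5.2

Theorem 5.1 contains both original bounds, without the assumption of sublinear regret. If the algorithm is not told $K$, the instance chosen in part (b) for $K=A^{HS}$ serves for every later $K$, because regret is nondecreasing.

For $K\ge A^{2HS}$, part (a) alone gives $\Omega(A^{HS})$, with no use of ties. The purpose of part (b) and Theorem 5.2 is to show that regret stays *linear* for exponentially many episodes.

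By (2), the follower's preference against any deterministic policy has margin at least $\gamma/12\ge1/(64n^7)$. This hardness therefore does not require the exponentially small gaps of the original construction.

## 6 OPTIMISTIC VALUE ITERATION OVER POLICIES

Now let $\Pi_1=\{\pi^1,\dots,\pi^M\}$ be any finite class.

**The TMG-OPVI algorithm** Let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$. Let $\widehat{\mathcal R}_k$ and $\widehat{\mathcal P}_k$ be the empirical leader rewards and transitions. With their choice of confidence parameter, the bonus of Ramponi and Restelli is

$$
b_k(s,a)=(1+H\sqrt S)\sqrt{2L_k/N_k(s,a)},\qquad L_k=\log(12SAH^2Kk).
$$

For each $i$, start from $\widetilde V^i_{k,H+1}=0$ and set

$$
\widetilde Q^i_{k,h}=\min\big\{H,\ \widehat{\mathcal R}_k+\widehat{\mathcal P}_k\widetilde V^i_{k,h+1}+b_k\big\},
$$

with value $H$ at unvisited pairs. The original recursion does not display the truncation at $H$. We make it explicit because the original estimate of the transition error also needs $\widetilde V\le H$.

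At a leader state, $\widetilde V^i_{k,h}(s)$ is the average of $\widetilde Q^i_{k,h}(s,\cdot)$ under $\pi^i_h(\cdot|s)$. At a follower state, it is the value of the action recorded for the triple $(i,h,s)$, or the maximum over actions if none is recorded. The algorithm plays an index $I_k$ maximizing $\mathbb E_{s\sim\mu}\widetilde V^i_{k,1}(s)$ and records the follower's actions under that index.

### 6.1 REGRET GUARANTEES

Let $d$ be the least positive probability of occupying a given follower state at a given step under a pair $(\pi^i,\mathrm{br}(\pi^i))$. Set $d=1$ if there is none. As in the original statement, let $\overline K$ be the least positive integer with $MS\overline K^2(1-d)^{\overline K}<1$.

**Theorem 6.1.** *TMG-OPVI satisfies*

$$
\mathbb E[\mathrm{Regret}(K)]\le MH\min\{\overline K,\,H|\mathcal S_2|\}+19\,SH\sqrt{AHKL_K}.
$$

This implies the original bound $\mathcal O\big(MSH\overline K+SH\sqrt{AHK\log(SAK^2H)}\big)$.

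### 6.2 PROOF OF THEOREM 6.1

Call episode $k$ *accurate* if, at all previously visited pairs,

$$
\big|\widehat{\mathcal R}_k-\mathcal R_1+(\widehat{\mathcal P}_k-\mathcal P)f\big|\le b_k\qquad\text{for all } f:\mathcal S\to[0,H]. \tag{3}
$$

By Lemma A.1, inaccurate episodes contribute at most $H$ to the expected regret.

Condition on a past that makes episode $k$ accurate. Let $V^i_h$ and $Q^i_h$ be the leader's true values under $(\pi^i,\mathrm{br}(\pi^i))$. Recorded actions are correct by Assumption 4.1, so (3) and backward induction give $\widetilde V^i_{k,h}\ge V^i_h$. The regret of the episode is therefore at most $\mathbb E_{s\sim\mu}\Delta_1(s)$, where $\Delta_h=\widetilde V^{I_k}_{k,h}-V^{I_k}_h\in[0,H]$.

Call step $h$ *new* if $s_h\in\mathcal S_2$ and $(I_k,h,s_h)$ has no record. Call it *rare* if $N_k(s_h,a_h)<H$. At a step that is not new, the optimistic and true recursions use the same action distribution. If the step is also not rare, (3) gives

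$$\widetilde Q^{I_k}_{k,h}-Q^{I_k}_h\le 2b_k+\mathcal P\Delta_{h+1}.$$

Unroll this inequality until the first new or rare step, and bound the difference there by $H$. Let $F$ and $G$ count the episodes containing a new step and a rare step, respectively. Summing over episodes gives

$$
\mathbb E[\mathrm{Regret}(K)]\le H+H\,\mathbb E[F+G]+2\,\mathbb E\sum_{(k,h)\text{ not rare}}b_k(s_{k,h},a_{k,h}). \tag{4}
$$

*Rare steps.* Each pair is visited while rare in at most $H$ episodes. Thus $G\le\min\{K,SAH\}\le\sqrt{SAHK}$.

*Bonuses.* If the $j$-th visit to a pair occurs in episode $k$ and is not rare, then $j\le N_k+H\le2N_k$. By $\sum_{j\le r}j^{-1/2}\le2\sqrt r$ and Cauchy–Schwarz, the sum of $N_k^{-1/2}$ over these visits is at most $2\sqrt{2SAHK}$. The last term of (4) is therefore at most $16SH\sqrt{AHKL_K}$.

*New steps.* Each triple is new at most once, so $F\le MH|\mathcal S_2|$. Alternatively, charge the first $\overline K$ plays of every policy in full. A reachable triple is first seen after those plays with probability at most $(1-d)^{\overline K}$. Hence

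$$\mathbb E[F]\le M\overline K+MSH(1-d)^{\overline K}\le M\overline K+H.$$

Since also $F\le K$, we get $\mathbb E[F]\le M\overline K+\sqrt{HK}$.

Substitute these estimates into (4). Each of $H$, $H\sqrt{SAHK}$ and $H\sqrt{HK}$ is at most $SH\sqrt{AHKL_K}$, which completes the proof. ∎

### 6.3 DISCUSSION ON THEOREM 6.1

The upper bound explains why Theorem 5.2 cannot have the exact exponent $HS$. Let $\Pi_1$ be the deterministic policies and let $H=S-1$. Suppose that $\mathrm{br}$ ignores the entries of a policy at states where the leader does not move.

We can then run TMG-OPVI on $M=A^{H|\mathcal S_1|}$ representatives. The first term of Theorem 6.1 vanishes if $\mathcal S_2$ is empty. Otherwise it is at most $SH^2A^{H(S-1)}$, which is $o(A^{HS})$ as $S\to\infty$. Against such followers, regret $\Omega(A^{HS})$ can be forced only when $K\ge A^{2HS}/\mathrm{poly}(S,A)$. Theorem 5.1(a) attains this threshold up to the polynomial factor.

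## 7 CONCLUSIONS

**Contributions** Both lower bounds of Ramponi and Restelli follow from running the algorithm with the secret erased. A linear estimate of one product gives the square-root bound, and counting gives the exponential bound. A ring with rare jumps makes the exponential phenomenon independent of tie-breaking.

**Future directions** For deterministic leaders and followers as in Section 6.3, the cost of learning the response lies between $A^{(H-1)(S-2)}$ and $A^{H(S-1)}$, up to factors polynomial in $S$. We have not determined the exact exponent, nor the largest follower margin that is compatible with such a cost.

## A AUXILIARY LEMMA

**Lemma A.1.** *With probability at least $1-1/K$, inequality (3) holds for all $k\le K$.*

*Proof.* Hoeffding's inequality states that the mean of $j$ independent $[0,1]$-valued variables exceeds its expectation by more than $u$ with probability at most $e^{-2ju^2}$. The same bound holds for the lower tail.

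Draw the successive rewards and next states of each pair $(s,a)$ in advance, and consider the first $j\le HK$ of them. The empirical reward is off by more than $\sqrt{2L_1/j}$ with probability at most $2e^{-4L_1}$. The empirical probability of some set $C\subseteq\mathcal S$ exceeds its true probability by more than $\sqrt{2SL_1/j}$ with probability at most $2^Se^{-4SL_1}\le2e^{-4L_1}$.

A union bound over $(s,a,j)$ gives total failure probability at most $4SAHKe^{-4L_1}\le1/K$. Outside this event, (3) follows from $L_k\ge L_1$ and

$$
\big|(\widehat{\mathcal P}_k-\mathcal P)f\big|\le H\max_{C\subseteq\mathcal S}\big(\widehat{\mathcal P}_k(C)-\mathcal P(C)\big).\qquad∎
$$
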